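\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\fc}{{\triangledown}}
\newcommand{\ns}{{\triangleright}}
\newcommand{\ifc}{{\vartriangle}}
\newcommand{\ins}{{\triangleleft}}
\newcommand{\md}[1]{\langle #1\rangle}
\newcommand{\up}{{\uparrow}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\rt}{\mathit{root}}
\newcommand{\cat}{\mathsf{cat}}
\newcommand{\num}{\mathsf{num}}
\newcommand{\get}{\mathsf{get}}
\newcommand{\tr}{\mathit{tree}}

\title{On the Cost of Cycle-Freeness in Counting Tree Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The counting tree logic of B\'arcenas, Genev\`es, Laya\"ida and Schmitt is designed as a succinct notation for regular properties of finite trees. Its fixpoints bind one variable at a time and must be cycle-free: a recursion may not keep going back and forth along edges. We determine what this restriction costs. There are counting-free formulas of length $s$ whose cycle-free equivalents all have length $2^{2^{\Omega(s)}}$, even if these may use nested counting along arbitrary trails with arbitrary constants. Length $2^{2^{O(s)}}$ suffices for every counting-free formula built with least fixpoints. The lean, which governs the cost of the decision procedure, must grow exponentially. The same method shows that regular tree grammars with $g$ rules need cycle-free formulas of length $2^{\Theta(g)}$ in the worst case, whereas length $O(g^2)$ suffices when cycles are allowed. The lower bounds are unconditional and hold over a fixed alphabet. They concern translations that preserve models, not just satisfiability.
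\end{abstract}

\section{Introduction}

Logics for the static analysis of XML combine recursion with forward and backward navigation. Many of them define exactly the regular tree languages, so they differ mainly in the size of their formulas. The counting tree logic of B\'arcenas, Genev\`es, Laya\"ida and Schmitt~\cite{BGLS} was introduced to keep this size small. Like its predecessor~\cite{GLS}, it admits only \emph{cycle-free} formulas, in which a recursion cannot alternate indefinitely between a modality and its converse.

On simple examples the restriction looks harmless. Write $\dn\phi$ for ``some successor satisfies $\phi$'' and $\up\phi$ for ``the predecessor satisfies $\phi$''. The formula
\[ \mu x.\; b\vee\bigl(a\wedge(\dn x\vee\up x)\bigr) \]
says that a $b$ node can be reached through $a$ nodes. It is not cycle-free. However, a shortest route first goes up and then goes down, so it can be rewritten as
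\[ \mu y.\;\bigl(\mu x.\;b\vee(a\wedge\dn x)\bigr)\vee(a\wedge\up y). \]
If such a rewriting were always cheap, the results of~\cite{BGLS} would extend to formulas with cycles by preprocessing.

Now suppose that subtrees denote arrays, and that a node with operands $E_1$ and $E_2$ denotes the array $i\mapsto E_2[E_1[i]]$. To compute one entry, we carry an index into the first subtree, come back with another index, and carry that one into the second subtree. This takes few bits, but it changes direction at every node. A bottom-up evaluation never changes direction, but it computes whole arrays. We show that, for a language of this kind, a cycle-free formula cannot avoid handling a constant fraction of an array at once. With unary fixpoints, doing so costs a second exponential.

\paragraph{Contributions}
We show that removing cycles from counting-free least-fixpoint formulas of length $s$ requires length $2^{2^{\Theta(s)}}$ in the worst case, and a lean of size $2^{\Omega(s)}$ (Theorems~\ref{thm:upper} and~\ref{thm:main}). The lower bound on length holds even if the resulting formula may use counting more freely than~\cite{BGLS} allows.

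We then turn to regular tree types. Section~3.2 of~\cite{BGLS} states that they translate linearly into the logic, with a reference to~\cite{GLS}, where fixpoints are simultaneous. With the unary fixpoints of~\cite{BGLS}, the worst-case length is in fact exponential (Theorem~\ref{thm:types}). Cycle-freeness is again the cause, since quadratic length suffices without it (Theorem~\ref{thm:quad}).

\paragraph{Outline}
Section~\ref{sec:logic} defines the logic and proves the general upper bound. Section~\ref{sec:expr} constructs the hard language and a short formula for it. The lower bound is proved in Section~\ref{sec:lower} and applied to types in Section~\ref{sec:types}. Section~\ref{sec:related} discusses related work, and Section~\ref{sec:concl} concludes.

\section{Counting Tree Logic with Cycles}\label{sec:logic}

\subsection{Trees and Formulas}

Trees are finite and binary, with one label per node. The \emph{forward} modalities $\fc$ and $\ns$ lead to the first and second child, either of which may be missing. Their converses $\overline{\fc}=\ifc$ and $\overline{\ns}=\ins$ are the \emph{backward} modalities. The words child, parent and depth always refer to this binary structure. A node is one of its own ancestors and descendants.

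Formulas are given by
\begin{align*}
\phi ::={}& \top\mid\neg\top\mid p\mid\neg p\mid\neg\md{m}\top\mid x\mid\phi\vee\phi\mid\phi\wedge\phi\mid\md{m}\phi\mid\mu x.\phi\\
&\mid\md{\alpha}_{>k}\psi\mid\md{\alpha}_{\le k}\psi .
\end{align*}
Here $p$ is a label, $m$ is a modality, and $\mu$ is the least fixpoint binder. In a \emph{counting formula}, $\psi$ is closed and the \emph{trail} $\alpha$ is any regular expression over the four modalities. Let $\alpha(u)$ be the set of nodes reached from $u$ along some word of $\alpha$. The counting formula compares with $k$ the number of nodes of $\alpha(u)$ that satisfy $\psi$. Unlike~\cite{BGLS}, we do not restrict trails, and we allow counting formulas under fixpoints and under counting.

The \emph{length} $|\phi|$ is the number of vertices of the syntax tree, and $b(\phi)$ is the number of occurrences of $\mu$. A tree is a \emph{model} of a closed formula if the formula holds at some node. Two formulas are \emph{equivalent} if they hold at the same nodes of every tree. We abbreviate
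\[ \dn\phi=\md{\fc}\phi\vee\md{\ns}\phi,\qquad
\up\phi=\md{\ifc}\phi\vee\md{\ins}\phi,\qquad
\rt=\neg\md{\ifc}\top\wedge\neg\md{\ins}\top . \]
For a word $\pi=m_1\cdots m_j$, we write $\md{\pi}\phi$ for $\md{m_1}\cdots\md{m_j}\phi$, and $v\pi$ for the node reached from $v$ along $\pi$.

\subsection{Cycle-Freeness}

The \emph{graph} of a closed formula is its syntax tree, directed away from the root, with an additional edge from each variable occurrence to its binder. The edge leaving a \emph{modal vertex} $\md{m}\chi$ is labeled $m$. Other edges have no label. A \emph{component} is a strongly connected component of this graph. The formula is \emph{cycle-free} if
\begin{itemize}
\item[(C1)] every cycle of the graph has a labeled edge, and
\item[(C2)] no walk within one component has a modality and its converse as consecutive labels.
\end{itemize}
Every formula admitted in~\cite{BGLS} satisfies both conditions. Indeed, if (C1) fails, some variable is not under a modality within its binder. If (C2) fails, the walk can be closed and repeated, so unfolding produces arbitrarily many modality cycles.

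Each vertex stands for the closed formula obtained by repeatedly replacing its free variables by their binders. It thus has a truth value at each node. These values satisfy the \emph{local equations}: connectives and modalities have their usual meaning, and a binder or a variable has the value of its successor in the graph.

Let $\lambda(\phi)$ be the number of inequivalent formulas represented by modal vertices that lie on cycles. In~\cite{BGLS}, the \emph{lean} of $\phi$ contains all counting-free modal formulas of the Fischer--Ladner closure. For formulas of that logic, $\lambda(\phi)$ is therefore at most the size of the lean.

\subsection{Systems of Equations}\label{sec:systems}

We use Beki\'c's identity~\cite{Bekic}. It states that the least solution of a monotone system can be found by solving some of the equations first, with the other unknowns as parameters, and substituting the result into the remaining equations. In particular, the truth values of the vertices of a counting-free formula form the least solution of the local equations.

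Consider a system $x_1=\theta_1,\dots,x_r=\theta_r$, where each $\theta_i$ is built from variables and closed formulas by $\vee$, $\wedge$ and $\md{m}$. Define
\[
\Phi(i,I)=\begin{cases}
x_i&\text{if }i\in I,\\
\mu x_i.\,\theta_i\bigl[x_j:=\Phi(j,I\cup\{i\})\text{ for all }j\bigr]&\text{otherwise.}
\end{cases}
\]
By Beki\'c's identity, $\Phi(i,\emptyset)$ defines $x_i$ in the least solution. Its length is at most $(1+\max_j|\theta_j|)^r$.

Call the system \emph{one-way} if its closed formulas are cycle-free, each occurrence of an $x_j$ is under a modality, and the modalities above these occurrences are all forward or all backward. Then $\Phi(i,\emptyset)$ is cycle-free. Moreover, the solution is unique, by induction on the height or the depth of nodes.

\begin{theorem}[Upper bound]\label{thm:upper}
Every closed counting-free formula of length $s$ is equivalent to a cycle-free, counting-free formula of length $2^{2^{O(s)}}$.
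\end{theorem}

\begin{proof}
The local equations have a vector of $s$ Boolean unknowns at each node. For a node $v$ other than the root, define two tables $D_v,U_v:\{0,1\}^s\to\{0,1\}^s$. The table $D_v$ takes an assumed vector at the parent. It returns the vector at $v$ in the least solution of the equations of the subtree of $v$. The table $U_v$ takes an assumed vector at $v$. It returns the vector at the parent in the least solution of the equations outside that subtree. At the root, both tables are zero.

The \emph{kind} of a node records which neighbors it has and which label of the formula, if any, it carries. By Beki\'c's identity:
\begin{itemize}
\item $D_v$ is a function of the kind of $v$ and the tables $D$ of its children;
\item $U_v$ is a function of the kinds of $v$ and its parent, the table $U$ of the parent, and the table $D$ of the parent's other child;
\item the true vector at $v$ is a function of its kind, $U_v$, and the tables $D$ of its children.
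\end{itemize}
A table has $r=s2^s$ bits. Take one variable for each bit and one for its negation, and write these functions in disjunctive normal form. For $D$ this gives a one-way system of $2r$ equations of length $2^{O(r)}$, hence closed formulas of length $2^{O(r^2)}$. Using them in the equations for $U$ gives a second one-way system, hence formulas of length $2^{O(r^3)}$. The third item then yields a cycle-free formula of length $2^{O(r^3)}=2^{2^{O(s)}}$.
\end{proof}

\subsection{Sharing}

Our short formulas use the fact that, when cycles are allowed, subformulas can be shared at linear cost. A \emph{program} is a list of definitions $z_1:=\theta_1,\dots,z_t:=\theta_t$. Each $\theta_i$ is built by $\vee$, $\wedge$ and $\md{m}$ from $z_1,\dots,z_{i-1}$ and \emph{atoms}. An atom is a counting-free formula that contains no $z_j$, though it may have other free variables. The \emph{size} of the program is $\sum_i|\theta_i|$, and its \emph{result} is $z_t$.

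\begin{lemma}\label{lem:share}
For every program of size $s$ there is a counting-free formula of length $O(s)$ that denotes its result, under every valuation, in every tree with at least two nodes.
\end{lemma}

\begin{proof}
Split the definitions so that each is an atom or applies one operator to variables. For $\pi$ a modality or the empty word $\epsilon$, introduce a variable $z_i^\pi$ intended to denote $\md{\pi}z_i$:
\[
\begin{array}{ll}
z_i^\pi:=\md{\pi}\theta_i&\text{if $\theta_i$ is an atom,}\\[2pt]
z_i^\pi:=z_j^\pi\circ z_l^\pi&\text{if $\theta_i=z_j\circ z_l$ with $\circ\in\{\vee,\wedge\}$,}\\[2pt]
z_i^\epsilon:=z_j^m,\quad z_i^{m'}:=\md{m'}\md{m}z_j^\epsilon&\text{if $\theta_i=\md{m}z_j$.}
\end{array}
\]
These definitions are correct because modalities are partial functions. List them in order of $i$ as $y_1:=\eta_1,\dots,y_r:=\eta_r$. Since every node has a neighbor, the result equals $\eta=\bigvee_m\md{m}z_t^{\overline m}$.

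Let $e=\mu x.\,\rt\vee\up\up x$ and $o=\up e$. These formulas define the sets $P$ and $Q$ of nodes of even and odd depth. Evaluating $\eta_i$ on $Q$, or $\eta$ on $P$, inspects the $y_j$ only on $Q$. Put
\[ \chi_{r+1}=\eta,\qquad \chi_i=\mu y_i.\,(e\wedge\chi_{i+1})\vee(o\wedge\eta_i). \]
We claim that if $y_1,\dots,y_{i-1}$ have their intended values on $Q$, then $\chi_i$ agrees with the result on $P$. This is clear for $i=r+1$. For smaller $i$, the fixpoint $Y$ denoted by $\chi_i$ agrees on $Q$ with $\eta_i$, hence with the intended value of $y_i$. On $P$ it agrees with $\chi_{i+1}$ evaluated with $y_i=Y$, to which the induction hypothesis applies.

Build $\chi_1'$ in the same way with the parities exchanged. The required formula is $(e\wedge\chi_1)\vee(o\wedge\chi'_1)$.
\end{proof}

\section{Expression Trees}\label{sec:expr}

\subsection{Syntax and Semantics}

Write $[j]=\{0,\dots,j-1\}$. Fix integers $n\ge40$, $\kappa\ge1$ and $d=2^\kappa$, and a map $\Gamma:[4n]\times[d]\to[4n]$. We call $\Gamma$ \emph{mixing} if
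\begin{itemize}
\item[(M1)] $\Gamma(i,0)=i$ and $\Gamma(i,1)=(i+1)\bmod 4n$ for all $i$, and
\item[(M2)] whenever $I\subseteq[n]$ and $J\subseteq[4n]$ both have at least $n/20$ elements, there are $i\in I$ and $a\in[d]$ with $\Gamma(i,a)\in J$.
\end{itemize}

\emph{Expressions} are built from the constants $0$ and $1$ by five binary operators $\cat_1$, $\cat_n$, $\cat_{2n}$, $\num$ and $\get$. An expression $E$ denotes an array $F_E:[4n]\to[d]$. The constants denote constant arrays. For an operator applied to $E_1$ and $E_2$, the entry at $i$ is obtained by looking up $a_1=F_{E_1}(i_1)$ and then $a_2=F_{E_2}(i_2)$, according to the following table.
\begin{equation}\label{eq:table}
\begin{array}{l|c|c|l}
\text{operator}&i_1&i_2&\text{entry at }i\\\hline
\cat_j&i&(i-j)\bmod 4n&a_1\text{ if }i<j,\text{ otherwise }a_2\\
\num&0&0&(a_1+2a_2)\bmod d\\
\get&i&\Gamma(i,a_1)&a_2
\end{array}
\end{equation}
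Thus $\cat_j$ concatenates, $\num$ assembles numbers from bits, and $\get$ performs an indirect lookup. We call $E$ \emph{true} if $F_E(0)=1$.

The encoding $\tr(E)$ has a further parameter $\rho\ge0$. Its root is a \emph{main node} $v$, labeled by the outermost symbol of $E$. It has $\rho$ \emph{scratch nodes} $v\fc,\dots,v\fc^\rho$. If $E$ has operands $E_1$ and $E_2$, there is also a \emph{fork} $v\ns$, whose two subtrees are $\tr(E_1)$ and $\tr(E_2)$. Scratch nodes and forks are labeled $\#$. Eight labels are used, whatever the parameters.

\subsection{A Short Formula}

\begin{lemma}\label{lem:short}
Let $\kappa\ge8$, $d=4n=2^\kappa$ and $\Gamma(i,a)=(i+a)\bmod 4n$. For a suitable $\rho$, there is a closed counting-free formula $\phi_\kappa$ of length $O(\kappa)$ such that $\tr(E)$ is a model of $\phi_\kappa$ if and only if $E$ is true.
\end{lemma}

\begin{proof}
Give each main node $v$ four attributes of $\kappa$ bits: $\mathit{in}$, $\mathit{arg}_1$, $\mathit{arg}_2$ and $\mathit{out}$. Attributes of missing nodes are read as $0$. The attribute $\mathit{in}(v)$ is the bitwise disjunction of $\mathit{arg}_1(v\ifc\ins)$ and $\mathit{arg}_2(v\ins\ins)$. At most one of these two nodes exists, and neither does if $v$ is the root. The other three attributes are given by the three columns of~\eqref{eq:table}, with
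\[ i=\mathit{in}(v),\qquad a_1=\mathit{out}(v\ns\fc),\qquad a_2=\mathit{out}(v\ns\ns). \]
At a constant, $\mathit{out}$ is that constant and both arguments are $0$.

The attribute $\mathit{arg}_1$ reads neither $a_1$ nor $a_2$, and $\mathit{arg}_2$ does not read $a_2$. The dependencies therefore follow a depth-first traversal and are acyclic. By induction, $\mathit{out}(v)$ is the entry at $\mathit{in}(v)$ of the array denoted at $v$.

Each attribute is computed by a separate Boolean circuit with $O(\kappa)$ gates of bounded fan-in, since only addition, subtraction, comparison and selection are needed. Add a circuit testing $\mathit{out}=1$. Give each gate two variables, one for its value and one for its negation, and apply De Morgan's laws. We obtain a positive system $x_1=\theta_1,\dots,x_\rho=\theta_\rho$, where $\rho=O(\kappa)$ and each $\theta_j$ has constant length. At a main node, it inspects variables at main nodes only. By acyclicity, it has a unique solution on these nodes. Number the variables so that $x_1$ means $\mathit{out}=1$.

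We store the value of $x_j$ at $v$ as the value of a single variable $z$ at $v\fc^j$. Consider the following program, of size $O(\kappa)$ and with result $t_1$:
\begin{align*}
s_1&:=\md{\fc}z,& s_{j+1}&:=\md{\fc}s_j&&(1\le j<\rho),\\
t_{\rho+1}&:=\neg\top,& t_j&:=\md{\ifc}\bigl((\neg\#\wedge\theta'_j)\vee(\#\wedge t_{j+1})\bigr)&&(j=\rho,\dots,1).
\end{align*}
Here $\theta_j'$ is $\theta_j$ with each $x_l$ replaced by $s_l$. For a main node $v$, the result holds at $v\fc^j$ exactly when $\theta'_j$ holds at $v$. Let $\beta$ be the formula given by Lemma~\ref{lem:share}. The restriction of $\mu z.\beta$ to scratch nodes encodes a solution of the system, hence the unique one. We take $\phi_\kappa=\rt\wedge\md{\fc}\mu z.\beta$.
\end{proof}

\section{Lower Bound}\label{sec:lower}

\subsection{Overview}

The proof has two parts. First, a cycle-free formula is evaluated by a fixed number of passes over the tree. A bottom-up pass may compute many bits at each node. However, if the formula has fewer than $2^w$ binders, its outcome at a node can be recovered from only $w$ bits per descendant, down to a bounded distance.

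Second, we build a tree with one layer for each pass. Within a layer we fix these bits from the bottom up. Each time, the number of arrays that remain possible decreases, and an indirect lookup restores it. At the top of the layer, the outcome of the pass is fixed, while one bit of the array is still free. These free bits are the input of the next layer.

\subsection{Preliminaries}

Fix a \emph{shape} $S$, that is, an unlabeled tree. Let $S_v$ be the set of descendants of $v$. An \emph{annotation} $A$ assigns a value $A(T,v)$, from an arbitrary set, to each labeling $T$ of $S$ and each node $v$. We usually omit $T$. A \emph{pass} over $A$ is an annotation $f$ of one of the two kinds below, and performing it replaces $A$ by the pair $(A,f)$. All functions in these definitions may depend on $S$ and on the nodes concerned.

In a \emph{top-down pass}, $f(v)$ is a function of the values of $A$ at the ancestors of $v$ and at their children.

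A \emph{bottom-up pass of width $w$ and range $\ell$} satisfies two conditions. The \emph{window} of $v$ consists of its descendants at distance at most $\ell$.
\begin{itemize}
\item[(P1)] $f(v)$ is a function of $A(v)$ and of the values of $f$ at the children of $v$.
\item[(P2)] Each node $u$ in the window of $v$ has a \emph{message to $v$}. It takes at most $2^w$ values and is a function of $A$ on $S_u$. The value $f(v)$ is a function of these messages and of $A$ on the window.
\end{itemize}
The range can always be increased by adding constant messages.

An \emph{$(H,w,\ell)$-evaluation} is a sequence of $H$ passes, starting from the annotation $A_0$ by labels, in which every bottom-up pass has width $w$ and range $\ell$. We write $A_h$ for the annotation after $h$ passes.

\subsection{From Formulas to Passes}

Let $U$ be a set of vertices of the graph of a formula. A sequence $W_0,\dots,W_\ell$ of vertex sets \emph{intercepts} $U$ if the following holds. Every walk in $U$ with exactly $\ell$ labeled edges visits, for some $i$, a vertex of $W_i$ at a moment when it has crossed exactly $i$ labeled edges.

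\begin{lemma}\label{lem:intercept}
Suppose that every strongly connected subset of $U$ that contains a cycle has fewer than $2^w$ binders. Then $U$ is intercepted by a sequence of sets of size at most $w$.
\end{lemma}

\begin{proof}
We use induction on $|U|$. If $U$ has no cycle, take $\ell=|U|$ and empty sets, since there is no walk to intercept.

Suppose that $U$ is not strongly connected. Split it into nonempty sets $U_1$ and $U_2$ with no edge from $U_2$ to $U_1$. Take a sequence $W_0,\dots,W_{\ell_1}$ for $U_1$, and append a sequence for $U_2$. Cut any walk at its $(\ell_1+1)$-th labeled edge. Either the first part lies in $U_1$ or the second part lies in $U_2$, so the walk is intercepted.

For the remaining case, observe that a strongly connected set with a cycle lies in the syntactic subtree of its least deep vertex, and that this vertex is a binder. Let $U$ be such a set, with $b$ binders. Choose a deepest binder $z\in U$ whose subtree contains more than $b/2$ of them. Edges enter this subtree only at $z$. Hence a strongly connected subset of $U\setminus\{z\}$ with a cycle lies either outside the subtree or within the subtree of a deeper binder of $U$. In both cases it has at most $b/2<2^{w-1}$ binders. Apply the induction hypothesis to $U\setminus\{z\}$ and $w-1$, and add $z$ to every set.
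\end{proof}

\begin{lemma}\label{lem:passes}
Let $\phi$ be cycle-free, and let $w\ge1$ be an integer with $b(\phi)<2^w$ or $\lambda(\phi)\le w$. There are $H$ and $\ell$ such that every shape has an $(H,w,\ell)$-evaluation in which $A_H(v)$ determines the truth of $\phi$ at $v$.
\end{lemma}

\begin{proof}
We treat each component after all the other components that it reaches. With at most two passes, we add the truth values of its vertices to the annotation. The ranges will not depend on the shape.

\emph{A vertex on no cycle that is not a counting vertex.} Its value at $v$ depends on the shape, the label of $v$, and known values at $v$ and its neighbors. One top-down pass suffices.

\emph{A component $C$ with a cycle.} Counted formulas are closed, so $C$ has no counting vertex. The edge leaving a modal vertex of $C$ stays in $C$. By (C1), following unlabeled edges expands each $\chi\in C$ into a Boolean combination of modal vertices of $C$ and of vertices already treated. Let $\chi^-(u)$ be the value of this combination at $u$ when the backward modal vertices of $C$ are replaced by false. We claim that
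\begin{equation}\label{eq:noreturn}
\begin{gathered}
\text{if $\md{m}\chi\in C$, $m$ is forward and $u=vm$,}\\
\text{then $\chi^-(u)$ is the truth value of $\chi$ at $u$.}
\end{gathered}
\end{equation}
By (C2), no modal vertex of $C$ in the expansion of $\chi$ carries $\overline m$. The other backward modality is undefined at $u$. This proves the claim.

Let $f(v)$ list the truth values at $v$ of the forward modal vertices of $C$. To fit (P1), note that by~\eqref{eq:noreturn} it is a function of the values of $A$ and $f$ at the children of $v$. We may assume that $A(v)$ already records the truth values of the treated vertices at the children of $v$, since each top-down pass of this proof can record its results for the children as well; we check this at the end of the proof. So (P1) holds. In particular, $f(u)$ and all $\chi^-(u)$ are functions of $A$ on $S_u$.

If $\lambda(\phi)\le w$, then $f(v)$ takes at most $2^w$ values. It can serve as the message of $v$ to itself, and (P2) holds.

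Otherwise, Lemma~\ref{lem:intercept} gives sets $W_0,\dots,W_\ell$ of size at most $w$ that intercept $C$. A node $u$ at distance $i$ below $v$ sends the values $\chi^-(u)$ for $\chi\in W_i$. The values $\chi^-$ satisfy the local equations at non-modal vertices by definition, and at forward modal vertices by~\eqref{eq:noreturn}. Compute $f(v)$ by expanding these equations recursively. Stop at vertices outside $C$, at backward modal vertices, at missing children, and at values that were sent. A branch of the expansion follows a walk in $C$ and descends one level per labeled edge. It is intercepted before it can leave the window, and it is finite by (C1). This proves (P2).

The values of the backward modal vertices at $v$ are determined by the values of $C$ at the parent. By induction on depth, all values of $C$ at $v$ are functions of $(A,f)$ on the ancestors of $v$. A top-down pass records them.

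\emph{A counting vertex with trail $\alpha$, formula $\psi$ and constant $k$.} The sets $\alpha(u)$ depend only on the shape. Put
\[ \mathcal R_v=\{\alpha(u)\cap S_v : u=v\text{ or }u\notin S_v\}. \]
Take a nondeterministic automaton for $\alpha$ with $q$ states. A walk from such a node $u$ into $S_v$ visits $v$. So $\alpha(u)\cap S_v$ is determined by the set of states in which walks from $u$ can reach $v$, and $|\mathcal R_v|\le2^q$.

Choose $t\ge1$ with $2^t>k$. Let $c_R(u)$ be the number of nodes of $R\cap S_u$ satisfying $\psi$. Let $f(v)$ list the numbers $\min(c_R(v),2^t)$ for $R\in\mathcal R_v$. If $v'$ is a child of $v$ and $R\in\mathcal R_v$, then $R\cap S_{v'}\in\mathcal R_{v'}$. Thus (P1) holds.

For (P2), take the range $2^q(t+1)$. Give each $R\in\mathcal R_v$ its own $t+1$ consecutive levels of the window, numbered $0,\dots,t$ from the deepest. A node $u$ on level $i<t$ sends the bit of weight $2^i$ of $c_R(u)$. A node on level $t$ sends whether $c_R(u)\ge2^t$. Now $c_R(u)$ is the sum of the values of $c_R$ at the children and of a term known from $A(u)$. By induction, the messages determine $c_R$ modulo $2^{i+1}$ on each level $i<t$. They then determine $\min(c_R,2^t)$ on level $t$, and hence on every level above it. So the width is $1$.

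Finally, the tree is the disjoint union of $S_u$, the proper ancestors of $u$, and the sets $S_v$ where $v$ is a child of a proper ancestor of $u$ but not an ancestor of $u$. The truncated count of $\alpha(u)$ in each part is recorded, so a top-down pass decides the counting formula at $u$.

\emph{Values at children.} It remains to justify the assumption made for (P1). In each case above, the truth values just recorded at a node must be copied to its parent. A top-down pass at $v$ sees the children of $v$, so one further top-down pass after each component does this. In total, at most three passes per component are used, including this copying pass.
\end{proof}

\subsection{Indistinguishable Expressions}

We use the Sauer--Shelah lemma~\cite{Sauer,Shelah}: if a subset of $\{0,1\}^N$ has more than $\sum_{i<n}\binom Ni$ elements, then there are $n$ coordinates on which it exhibits all $2^n$ patterns. For $N=4n$, the sum is at most $(4\mathrm e)^n<2^{3.45n}$.

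\begin{lemma}\label{lem:fool}
Let $\Gamma$ be mixing, $\rho\ge0$ and $w\le n/40$. For all $H$ and $\ell$, there is a shape $S$ with the following property. For every $(H,w,\ell)$-evaluation on $S$, there are two expressions, exactly one of them true, whose trees have shape $S$ and the same value of $A_H$ at the root.
\end{lemma}

\begin{proof}
\emph{The shape.} We define expressions whose constants are left as holes $\square$. Let $B_0=\cat_1(\square,\square)$ and
\begin{align*}
N_h&=\num(B_h,\num(B_h,\dots,B_h)\cdots)&&\text{($\kappa$ copies of $B_h$)},\\
L_h&=\cat_1(N_h,\cat_1(N_h,\dots,N_h)\cdots)&&\text{($n$ copies of $N_h$)},\\
V_{h,0}&=L_h,\\
V_{h,t+1}&=\get\bigl(L_h,\cat_{2n}(\cat_n(V,V),\cat_n(V,V))\bigr)&&\text{(with $V=V_{h,t}$)},\\
B_{h+1}&=\get(L_h,\get(L_h,\dots,V_{h,\ell+1})\cdots)&&\text{($n$ operators $\get$)}.
\end{align*}
All holes are filled independently. The \emph{bit} of a filled copy of $B_h$ is its entry at $0$. If the bits of the copies of $B_h$ can be set freely to $0$ or $1$, then $N_h$ can take any entry in $[d]$ at $0$. So $L_h$ can realize any function $[n]\to[d]$ on its first $n$ entries.

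Let $S$ be the shape of $\tr(B_H)$. The subtrees that encode the copies of $B_h$ in this construction are the \emph{$h$-blocks}. They are disjoint and contain all holes. The \emph{$h$-top} consists of their roots and of all nodes outside them. We prove the following for $h=0,\dots,H$.
\begin{itemize}
\item[(I$_h$)] Each $h$-block has two designated fillings, with bits $0$ and $1$. Let $\mathcal F_h$ be the family of trees obtained by choosing one of them in each $h$-block. At every node of the $h$-top, $A_h$ is constant over $\mathcal F_h$.
\end{itemize}
Statement (I$_0$) holds because the $0$-top contains no hole. Statement (I$_H$) is the lemma. Assume (I$_h$), and let $f$ be the next pass.

\emph{Locality.} Over $\mathcal F_h$, the values of $A_h$ inside an $h$-block depend only on the filling of that block. To see this, take two trees of $\mathcal F_h$ with the same filling there. They have the same annotations $A_0,\dots,A_h$ on the $h$-top. The outcome of any pass inside the block depends only on the previous annotation inside the block and on the $h$-top. So the annotations agree inside the block, by induction on the passes.

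A \emph{choice} for a subtree rooted in the $h$-top selects a designated filling for each $h$-block in it. By locality and (I$_h$), the choice determines $A_h$ on that subtree, and hence all messages sent from it.

\emph{Fixing the messages.} Consider one $(h+1)$-block, and let $v$ be the root of its copy of $V_{h,\ell+1}$. The copies of $L_h$ used as first operands of $\get$ are called \emph{selectors}. The \emph{spine} consists of the main nodes and forks of the four operators displayed in $V_{h,t+1}$, over all copies and all $t\le\ell$. We consider only messages to $v$. If a node is outside the window of $v$, or if $f$ is top-down, we regard its message as constant.

We claim that each copy $Y$ of $V_{h,t}$ in the recursive construction of $V_{h,\ell+1}$ has a set of at least $2^{0.9n}$ choices such that
\begin{itemize}
\item[(a)] their vectors of first $n$ entries lie in $\{0,1\}^n$ and are pairwise distinct;
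\item[(b)] they agree on every selector in $Y$ and on the message of every spine node in $Y$.
\end{itemize}
For $t=0$, take one choice for each vector in $\{0,1\}^n$.

For the step, take the product of the sets for the four copies of $V_{h,t}$. At the operator $\cat_{2n}$, it gives at least $2^{3.6n}$ distinct vectors in $\{0,1\}^{4n}$. The three concatenations contribute six spine nodes, and $6w\le0.15n$. Keeping a most frequent tuple of their messages leaves at least $2^{3.45n}$ vectors. These exhibit all patterns on some set $J$ of $n$ coordinates.

Join $i\in[n]$ to $j\in J$ when $\Gamma(i,a)=j$ for some $a$, and take a maximal matching. The unmatched parts of $[n]$ and $J$ have the same size and no edge between them. By (M2), more than $0.95n$ indices are matched. Fix one choice for the new selector so that $\get$ sends each matched index to its partner. All patterns then occur on the matched indices, so at least $2^{0.95n}$ vectors of first $n$ entries are obtained. Keep one choice for each of them. Finally, keep a most frequent pair of messages of the main node and the fork of $\get$. As $2w\le0.05n$, at least $2^{0.9n}$ choices remain. This proves the claim.

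\emph{The new fillings.} Take two of the choices for $V_{h,\ell+1}$. Their vectors differ at some $j\in[n]$. Set $j$ of the $n$ outer selectors of the block to the constant $1$ on $[n]$, and the others to the constant $0$. By (M1), the bit of the block is then the entry at $j$ of the array at $v$. This gives two fillings with bits $0$ and $1$. Doing so in every $(h+1)$-block defines $\mathcal F_{h+1}\subseteq\mathcal F_h$. The annotation $A_h$ is already constant on the $(h+1)$-top, so it remains to consider $f$.

Suppose that $f$ is top-down. The ancestors of a node of the $(h+1)$-top, and their children, lie in the $h$-top. So $f$ is constant at that node.

Suppose that $f$ is bottom-up. The copies of $V_{h,0}$ at the bottom of the recursion lie beyond the window of $v$. Each node of the window therefore lies in a selector, lies on the spine, or is a scratch node of a spine node. Over $\mathcal F_{h+1}$, the annotation $A_h$ is constant at all these nodes. It is constant on the whole subtree of a selector node or a scratch node, so their messages are constant. The spine messages are constant by (b). By (P2), $f(v)$ is constant.

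By (P1), $f$ is also constant on the outer selectors and on the scratch nodes outside the $h$-blocks. Applying (P1) upwards shows that $f$ is constant at the root of every $(h+1)$-block, and then on the whole $(h+1)$-top. This proves (I$_{h+1}$).
\end{proof}

\subsection{Succinctness}

\begin{proposition}\label{prop:lower}
Let $\Gamma$ be mixing and $\rho\ge0$. Let $\phi$ be a cycle-free formula such that $\tr(E)$ is a model of $\phi$ exactly when $E$ is true. Then
\[ b(\phi)\ge2^{\lfloor n/40\rfloor}\qquad\text{and}\qquad\lambda(\phi)>n/40 . \]
\end{proposition}

\begin{proof}
The formula $\md{(\fc|\ns)^*}_{>0}\phi$ holds at the root of $\tr(E)$ exactly when $E$ is true. It is cycle-free and has the same values of $b$ and $\lambda$ as $\phi$. If either inequality failed, Lemma~\ref{lem:passes} would apply to it with $w=\lfloor n/40\rfloor$. This contradicts Lemma~\ref{lem:fool}.
\end{proof}

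\begin{theorem}[Lower bound]\label{thm:main}
For every $\kappa\ge8$ there is a counting-free formula $\phi_\kappa$ of length $O(\kappa)$, over eight fixed labels, such that every cycle-free formula $\phi$ with the same models has at least
\[ 2^{\lfloor 2^\kappa/160\rfloor} \]
occurrences of $\mu$. If $\phi$ belongs to the logic of~\cite{BGLS}, its lean has more than $2^\kappa/160$ elements.
\end{theorem}

\begin{proof}
The map $\Gamma$ of Lemma~\ref{lem:short} is mixing, since it satisfies (M1) and each $\Gamma(i,\cdot)$ is onto. Apply Proposition~\ref{prop:lower} with $n=2^\kappa/4$.
\end{proof}

Together with Theorem~\ref{thm:upper}, this gives the worst-case length $2^{2^{\Theta(s)}}$. The gap is due to (C2), not to (C1). Indeed, replacing each variable occurrence $x$ in $\phi_\kappa$ by $\bigvee_m\md{m}\md{\overline m}x$ enforces (C1) at linear cost, and changes nothing on the trees $\tr(E)$.

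\section{Application to XML Types}\label{sec:types}

A \emph{tree grammar} has a start nonterminal and rules $X\to p(Y,Z)$. Each of $Y$ and $Z$ is a nonterminal or the symbol $\epsilon$, which denotes a missing child. On unranked trees, such a rule reads $X\to p[Y],Z$. We assume that every nonterminal has a rule. A formula \emph{defines} the grammar if its models are exactly the generated trees.

Let the nonterminals be $X_0,\dots,X_{r-1}$, with $X_0$ the start. Let $R_j(x_0,\dots,x_{r-1})$ be the disjunction, over the rules $X_j\to p(X_l,X_{l'})$, of the formulas $p\wedge\md{\fc}x_l\wedge\md{\ns}x_{l'}$. A missing child is expressed by $\neg\md{m}\top$. The system $x_j=R_j$ is one-way, and its solution tells which nonterminals generate each subtree.

\subsection{Types without Cycles}

\begin{theorem}\label{thm:types}
Every tree grammar with $g$ rules is defined by a cycle-free, counting-free formula of length $2^{O(g)}$. For every $n\ge40$ there is a grammar with $O(n)$ rules, over eight fixed labels, such that every cycle-free formula defining it has at least $2^{\lfloor n/40\rfloor}$ occurrences of $\mu$.
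\end{theorem}

\begin{proof}
For the upper bound, take $\rt\wedge\Phi(0,\emptyset)$ from Section~\ref{sec:systems}. Its binders correspond to simple paths from $X_0$ in a multigraph with at most $2g$ edges. Such a path is determined by its set of edges, so the length is $O(g4^g)$.

For the lower bound, let $d=2^{13}$ and $\rho=0$. Define $\Gamma(i,0)$ and $\Gamma(i,1)$ by (M1), and choose the other values independently and uniformly. A given pair $I,J$ violates (M2) with probability at most
\[ (1-1/80)^{(d-2)n/20}<\mathrm e^{-5n}. \]
There are at most $2^{5n}$ pairs, so some $\Gamma$ is mixing.

We use a nonterminal $X_{i,a}$ for the trees of expressions whose entry at $i$ is $a$. The constants give the rules $X_{i,a}\to a(\epsilon,\epsilon)$ for $a\in\{0,1\}$. For each operator $o$ and all $i$, $a_1$ and $a_2$, table~\eqref{eq:table} determines $i_1$, $i_2$ and an entry $a$. With a fresh nonterminal $P$, add the rules
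\[ X_{i,a}\to o(\epsilon,P),\qquad P\to\#(X_{i_1,a_1},X_{i_2,a_2}). \]
There are $O(nd^2)=O(n)$ rules, and $X_{0,1}$ generates exactly the trees of true expressions. Proposition~\ref{prop:lower} applies.
\end{proof}

This excludes any translation of types into the logic of~\cite{BGLS} of subexponential length. It does not exclude a translation with a linear lean.

\subsection{Types with Cycles}

\begin{theorem}\label{thm:quad}
Every tree grammar with $g$ rules is defined by a counting-free formula of length $O(g^2)$, not necessarily cycle-free.
\end{theorem}

\begin{proof}
One-node trees are handled by a separate disjunct, so assume that there are at least two nodes. Call a node an \emph{anchor} if its depth is a multiple of $r$. Anchors are defined by $\mu x.\,\rt\vee\up^rx$. Its body is the result of a program of size $O(r)$, so Lemma~\ref{lem:share} gives an equivalent formula $\mathit{anchor}$ of length $O(r)$.

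Let $R^r_j$ be component $j$ of the $r$-fold iteration of $(R_0,\dots,R_{r-1})$. Write $\bot$ for the tuple $(\neg\top,\dots,\neg\top)$. Consider the definitions
\begin{align*}
y_j&:=\dn^jz\vee R_j^r(\bot)\qquad(j<r),\\
t&:=\bigvee_{j<r}\up^j\bigl(\mathit{anchor}\wedge R^r_j(y_0,\dots,y_{r-1})\bigr).
\end{align*}
With the iterations shared, they form a program of size $O(rg+r^2)=O(g^2)$. Let $\beta$ be the formula for $t$ given by Lemma~\ref{lem:share}, and let $Z$ be the set denoted by $\mu z.\beta$.

We claim that a node $u$ at distance $j<r$ below an anchor $v$ belongs to $Z$ exactly when $X_j$ generates the subtree at $v$. We use induction on the height of $v$. Let $v'$ be a node at distance $r$ below $v$, and let $l<r$. The formula $R_l^r(\bot)$ holds at $v'$ only if $X_l$ generates its subtree. If $v'$ has a descendant at distance $l$, then $\dn^lz$ tests this property exactly, by induction. Otherwise $\dn^lz$ is false, and the subtree is shallow enough for $R^r_l(\bot)$ to test it exactly. So every $y_l$ is correct at every such $v'$, and $R^r_j(y_0,\dots,y_{r-1})$ is correct at $v$. The claim follows because $v$ is the only anchor at distance less than $r$ above $u$.

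The root is an anchor, so $\rt\wedge\mu z.\beta$ defines the grammar.
\end{proof}

\section{Related Work}\label{sec:related}

\paragraph{Cycle-free logics}
Cycle-freeness comes from the logic of Genev\`es, Laya\"ida and Schmitt~\cite{GLS,GLSG}, where it makes least and greatest fixpoints coincide on finite trees. It is kept in the counting extensions~\cite{BGLS,BL}. We know of no earlier superpolynomial lower bound for converting formulas to this form. The unrestricted two-way $\mu$-calculus is decidable in exponential time~\cite{Vardi}, so Theorem~\ref{thm:main} is not a lower bound for satisfiability. It shows that one cannot pass through an equivalent cycle-free formula without an exponential increase of the lean.

\paragraph{Two-way automata}
The tables in Theorem~\ref{thm:upper} follow the classical simulation of two-way alternating word automata by Ladner, Lipton and Stockmeyer~\cite{LLS}. Geffert and Okhotin~\cite{GO} determine the cost of converting such automata to one-way nondeterministic ones. In our setting the target keeps alternation, may use many passes in both directions, and may count. The language of Section~\ref{sec:expr} is a form of pointer chasing, the standard example for rounds in communication complexity~\cite{NW}. Its evaluation in Lemma~\ref{lem:short} is a left-to-right attribute grammar~\cite{Bochmann}, and the random map $\Gamma$ is a variant of Pinsker's concentrators~\cite{Pinsker}.

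\paragraph{Size of expressions}
Ehrenfeucht and Zeiger~\cite{EZ} proved that converting word automata to regular expressions is exponential. Gruber and Holzer~\cite{GH} derived such bounds from cycle rank. Lemma~\ref{lem:intercept} adapts two facts from this line of work: cycle rank is logarithmic in the size of an expression, and it bounds directed pathwidth~\cite{GH,Gruber}. Berwanger, Gr\"adel and Lenzi~\cite{BGL} use a related graph measure to separate the variable hierarchy of the $\mu$-calculus.

Bruse, Friedmann and Lange~\cite{BFL} and Kupke, Marti and Venema~\cite{KMV} analyze translations from equation systems to formulas and their exponential cost. Theorem~\ref{thm:types} applies to every cycle-free formula for the given grammar. Grohe and Schweikardt~\cite{GS} compare the succinctness of other monadic languages on finite trees. Jung and Ko{\l}odziejski~\cite{JK} prove a doubly exponential gap between the $\mu$-calculus and modal logic, where the target has no recursion.

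Storing a state in nearby nodes, as in Lemma~\ref{lem:short} and Theorem~\ref{thm:quad}, is a known device; see Potthoff and Thomas~\cite{PT}. Lemma~\ref{lem:share} is in the spirit of the hardness of $\mu$-calculus model checking on a fixed structure~\cite{DJN}.

\section{Conclusion}\label{sec:concl}

For counting-free least-fixpoint formulas, cycle-freeness costs exactly two exponentials in length in the worst case, and at least one in the size of the lean. For regular tree grammars, it turns a quadratic translation into an exponential one. Counting along trails does not reduce these worst-case costs, whatever the constants.

Our argument uses two properties of the counting operators: trails test no formulas, and counted formulas are closed. Both hold in~\cite{BGLS}. We leave open whether the lower bounds survive without them.

\end{document}
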